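# When is CART Pointwise Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations the cells of a regression tree must contain for the tree to be consistent at a given point, when one sample is used both to split and to average. Let there be $p\ge2$ covariates and let $h_n$ be the minimum cell size. First, if the errors have bounded conditional variance, every tree with shrinking cells is pointwise consistent as soon as $h_n/(\log n)^{p-1}\to\infty$. Honesty is not needed. The critical size becomes $(\log n)^{(p-1)/(q-1)}$ with $q$ moments, and $\log\log n$ with an exponential moment. Second, for CART the assumption of shrinking cells can be dropped for additive, monotone and generic continuous regression functions, provided $h_n/n\to0$. Third, over these model classes the conditions on $h_n$ are also necessary for CART itself. At the critical size CART can fail at an interior point although all its cells shrink, and subagging does not repair this.

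## 1 Introduction

A regression tree predicts at a point by averaging the responses in the cell that contains the point. CART (Breiman et al., 1984) chooses this cell by looking at the same responses, so it may favour a cell whose errors happen to be large. One remedy is honesty, which sets aside separate data for the averaging. Another is to impose a minimum number $h_n$ of observations per cell.

Revelas, Boldea and Werker (2024) use both remedies. For uniform covariates, a continuous regression function and errors of constant conditional variance, they prove pointwise consistency under three further assumptions. The tree is honest, its cells hold between $h_n$ and $2h_n-1$ observations with $h_n=n^\alpha$ and $\frac12<\alpha<1$, and its cells shrink to points. They also study CART restricted to splits that leave $h_n$ observations on each side. This algorithm enforces the second assumption, but it is not honest, and nothing in its definition makes the cells shrink. *Is this algorithm pointwise consistent as it stands? For which $h_n$? Does subagging allow smaller cells?*

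We answer these questions in three steps.

First, we remove honesty and the upper bound on the cell size, for an arbitrary splitting rule (Theorem 1). Choosing the cell from the data inflates the variance term $1/h_n$ by a factor of order at most $\ell_n$. Here $\ell_n=(\log n)^{p-1}$ for errors of bounded variance, and $\ell_n$ is of order $\log\log n$ for light-tailed errors.

Second, we treat CART without any assumption on its cells. On a class that contains the additive, the monotone and the generic continuous functions, *CART is pointwise consistent if and only if $h_n/\ell_n\to\infty$ and $h_n/n\to0$* (Theorem 2). Necessity is the main difficulty. A bad cell must exist, and the greedy algorithm must also find it. We construct a regression function that offers CART many nearly tied splits, so that one large error breaks the ties and steers the tree to such a cell (Theorem 3).

Third, for $p\ge2$, *subagging has the same critical cell size as each of its subtrees*, whatever the subsample size and the number of subtrees (Corollary 1).

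**Related work.** Bladt and Lemvig (2026) prove weak, strong and uniform consistency of honest trees. Their condition on the number of observations per cell (Proposition 2.10) requires order $\sqrt{n\log n}$. Without honesty, Wager and Walther (2015) prove concentration for bounded responses and balanced splits. The closest result to Theorem 1 is Theorem 4 of Bettinger, Portier and Saumard (2026). It bounds the stochastic error by a multiple of $\sqrt{\log n/h_n}$ for sub-Gaussian errors, simultaneously at all points, and so gives consistency when $h_n/\log n\to\infty$. At a given point we replace $\log n$ by $\log\log n$, cover heavy tails, and show that the resulting conditions cannot be weakened.

Xu, Cai and Tan (2026) obtain pointwise rates for CART with another stopping rule, assuming sub-Gaussian responses and sufficient impurity decrease. Cattaneo, Klusowski and Tian (2022) prove pointwise inconsistency results that stem from cells with very few observations, whereas in Theorem 3 the cell size may diverge. Wager and Athey (2018) observed in a simulation that rare large responses bias non-honest forests at a corner, and our construction uses errors of this kind.

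Our treatment of the bias adapts the argument of Scornet, Biau and Vert (2015) to a class of functions that is essentially that of Biau, Scornet and Welbl (2019); see also Elie-Dit-Cosaque and Maume-Deschamps (2022). The counting of rectangle shapes in Theorem 1 is familiar from laws of large numbers for multiply indexed sums (Smythe, 1973).

**Organization.** Section 2 describes the methods and controls the bias of CART. Section 3 states the consistency theorems, and Section 4 treats subagging. Section 5 examines honest trees and Gaussian errors, and Section 6 concludes. All proofs are in the appendix.

## 2 Regression Trees with a Minimum Cell Size

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of
$$Y=f(X)+\varepsilon,\qquad X\in[0,1]^p,$$
with $p$ fixed. Fix also $q\in[2,\infty]$.

**Assumption 1 (model).** *$X$ is uniform, $f$ is continuous and $\mathbb E[\varepsilon|X]=0$. For some constant $K$, almost surely, $\mathbb E[|\varepsilon|^q|X]\le K$ if $q<\infty$, and $\mathbb E[e^{|\varepsilon|/K}|X]\le3$ if $q=\infty$.*

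The case $q=2$ contains the model of Revelas et al. (2024). As in their work, the law of $\varepsilon$ may depend on $X$.

Rectangles are always axis-parallel. We write $|R|$ for the volume of $R$, $N(R)$ for its number of observations, and $\bar Y_R$ for their mean response. A tree partitions $[0,1]^p$ into rectangular cells. If $C_n(x)$ is the cell containing $x$, we set
$$T_n(x)=\bar Y_{C_n(x)},\qquad \omega_n(x)=\sup_{C_n(x)}f-\inf_{C_n(x)}f .$$

### 2.1 The Splitting Rule

A cut divides a node $R$ into $R_-=R\cap\{x_j\le y\}$ and $R_+=R\cap\{x_j>y\}$. Let $m=N(R)$ and $\theta=N(R_-)/m$. Let $S_-$ and $S_+$ be the sums of the responses in the two children, and $S=S_-+S_+$. Define
$$\Gamma=\frac{S_--\theta S}{\sqrt{m\theta(1-\theta)}}=\frac1{\sqrt m}\Big(S_-\sqrt{\tfrac{1-\theta}{\theta}}-S_+\sqrt{\tfrac{\theta}{1-\theta}}\Big).\tag{1}$$
Then $\Gamma$ is linear in the responses, and $\Gamma^2$ is the decrease in the residual sum of squares (RSS).

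Given an integer $1\le h_n\le n$, a cut is *admissible* if both children hold at least $h_n$ observations. In this paper, *CART* splits every node that has an admissible cut, using one that maximizes $|\Gamma|$. Ties, including the position of the cut between two observations, are broken by any measurable rule. This is Implementation 1 of Revelas et al. (2024). Its cells almost surely hold between $h_n$ and $2h_n-1$ observations.

### 2.2 The Bias of CART

Let $R=\prod_j[a_j,a_j+w_j]\subset[0,1]^p$, where $w_j=0$ is allowed, and put $f_R(v)=f(a_1+w_1v_1,\dots,a_p+w_pv_p)$. With $U$ uniform on $[0,1]^p$ and $0<\theta<1$, the population criterion is
$$\delta_f(R,j,\theta)=\theta(1-\theta)\big\{\mathbb E[f_R(U)|U_j\le\theta]-\mathbb E[f_R(U)|U_j>\theta]\big\}^2 .$$
Its supremum over $(j,\theta)$ is denoted $\delta_f(R)$. Since $\sqrt{\delta_f(R)}$ is 1-Lipschitz in $f_R$ for the supremum norm, $\delta_f(R)$ is jointly continuous in $(f,R)$.

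Let $\mathcal F$ be the set of continuous $f$ such that $\delta_f(R)>0$ whenever $f$ is not constant on $R$. Let $\mathcal F_0\subset\mathcal F$ consist of those for which $\delta_f(R)>0$ whenever $R$ is not a single point.

**Proposition 1.** *The class $\mathcal F$ contains every continuous function that is additive or coordinatewise monotone. The class $\mathcal F_0$ is a countable intersection of dense open subsets of $C([0,1]^p)$.*

**Proposition 2.** *Under Assumption 1, let the tree be CART with $h_n/n\to0$. If $f\in\mathcal F$, then $\sup_x\omega_n(x)\to0$ almost surely. If $f\in\mathcal F_0$, then also $\sup_x\operatorname{diam}C_n(x)\to0$ almost surely.*

## 3 Pointwise Consistency and the Critical Cell Size

Define
$$\ell_n=\begin{cases}(\log n)^{(p-1)/(q-1)}&\text{if }q<\infty,\\ 1+(p-1)\log\log n&\text{if }q=\infty.\end{cases}$$
In the first theorem the partition may depend on the data in any way.

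**Theorem 1.** *Under Assumption 1 there is a constant $C=C(p,q,K)$ with the following property. For every $x_0\in[0,1]^p$ and every tree with $N(C_n(x_0))\ge h_n\ge C\ell_n$,*
$$\mathbb E\big[(T_n(x_0)-f(x_0))^2\big]\le2\,\mathbb E[\omega_n(x_0)^2]+C\,\frac{\ell_n}{h_n}.$$
*In particular, $T_n(x_0)\to f(x_0)$ in mean square if $h_n/\ell_n\to\infty$ and $\operatorname{diam}C_n(x_0)\to0$ in probability.*

Revelas et al. (2024) write their diameter assumption as $\bigcap_nC_n(x_0)=\{x_0\}$, and use it in the form $\operatorname{diam}C_n(x_0)\to0$. For CART and $f\in\mathcal F$ it is not needed, and we obtain an equivalence.

**Theorem 2.** *Let $p\ge1$ and $q\in[2,\infty]$. For CART the following are equivalent.*

*(a) $h_n/\ell_n\to\infty$ and $h_n/n\to0$.*

*(b) In every model satisfying Assumption 1 with $f\in\mathcal F$, $\ \sup_{x_0}\mathbb E[(T_n(x_0)-f(x_0))^2]\to0$.*

*(c) In every such model, $T_n(x_0)\to f(x_0)$ in probability for every $x_0$.*

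*For $q=2$, the equivalence also holds if only models with constant conditional variance are considered.*

The necessity of $h_n/\ell_n\to\infty$ comes from the next result.

**Theorem 3.** *Let $x_0\in(0,1)^p$, and let $h_n/\ell_n$ be bounded on an infinite set $\mathcal N$ of sample sizes. There are $\tau>0$ and a model satisfying Assumption 1, with $f\in\mathcal F_0$, in which CART satisfies*
$$\limsup_{n\in\mathcal N}\ \mathbb P\big(T_n(x_0)>f(x_0)+\tau\big)>0 .$$
*The model does not depend on $n$. If $q=2$, it has $\mathbb E[\varepsilon^2|X]=1$.*

By Proposition 2, all cells shrink in this model when $h_n/n\to0$. The failure is therefore caused by the selection of errors.

We sketch where $\ell_n$ comes from. Up to factors of two in their sides, the rectangles that contain $x_0$ and have volume $h_n/n$ come in about $(\log n)^{p-1}$ shapes. Theorem 1 follows by applying a maximal inequality to each shape. Together these rectangles cover $M\asymp h_n(\log n)^{p-1}$ observations. The largest of $M$ errors can be of order $M^{1/q}$, or $\log M$ if $q=\infty$. This is negligible compared with $h_n$ exactly when $h_n/\ell_n\to\infty$.

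For Theorem 3, CART has to put this large error in the same cell as $x_0$. Left alone, it would isolate the error in a thin slab that misses $x_0$. We prevent this with a small perturbation of $f$ that creates about $\log n$ almost equally good cuts in each of the first $p-1$ directions. In each direction in turn, the large error selects the first of these cuts that lies beyond it. A last cut then encloses the error together with $x_0$.

## 4 Subagging at the Critical Cell Size

Draw $B=B_n\ge1$ subsamples of size $k=k_n\le n$, each uniformly without replacement and independently of the data. Grow CART with minimum cell size $h_k$ on each, and let $\bar T_n^*$ be the average of these subtrees.

**Corollary 1.** *Let $p\ge2$, $k_n\to\infty$ and $h_k/k\to0$. Then $\bar T^*_n(x_0)\to f(x_0)$ in probability, for every $x_0$ and every model satisfying Assumption 1 with $f\in\mathcal F$, if and only if $h_{k_n}/\ell_{k_n}\to\infty$.*

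Averaging does not help because, in the model of Theorem 3, all subtrees are biased in the same direction.

## 5 Robustness

### 5.1 Honest Trees

Suppose that the partition is built from one sample and the averages are taken over an independent sample of the same size. This is the setting of the proof in Revelas et al. (2024). Their $n^\alpha$ can then be lowered further than in Theorem 1.

**Proposition 3.** *Let Assumption 1 hold with $q=2$. Suppose that $C_n(x_0)$ holds at least $h_n$ points of the first sample, that $h_n/\log\log n\to\infty$, and that $\omega_n(x_0)\to0$ in probability. Then the honest estimate converges to $f(x_0)$ in probability.*

Take $p\ge2$ and $h_n=\lceil(\log n)^{p-1}\rceil$ for large $n$. In the model of Theorem 3 with $q=2$, honest CART is then consistent at $x_0$ and ordinary CART is not.

### 5.2 Gaussian Errors

The law of the errors in Theorem 3 varies with $X$. For general splitting rules, the factor $\log\log n$ in Theorem 1 is needed even without this feature.

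**Proposition 4.** *Let $p\ge2$, $x_0\in(0,1)^p$ and $h_n\le n^\alpha$ with $\alpha<1$. Let $X$ be uniform and $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$. There is a tree whose cells hold between $h_n$ and $2h_n-1$ observations, with $\operatorname{diam}C_n(x_0)\to0$ in probability, such that with probability tending to one the mean error in $C_n(x_0)$ is at least $\frac\sigma2\sqrt{\log\log n/h_n}$.*

## 6 Conclusion

A slowly growing minimum cell size can replace honesty. We identified the exact growth required under each moment condition, for CART and for subagged CART. The necessity statements concern classes of models, and a particular model may need less. For instance, we do not know whether the factor $\log\log n$ can be dropped for CART itself when the errors are Gaussian and independent of $X$.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We often write $h$ for $h_n$. Almost surely, no two of $x_0,X_1,\dots,X_n$ share a coordinate.

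### A.1 Proof of Proposition 1

We have $\delta_f(R)=0$ exactly when all the section means $v\mapsto\mathbb E[f_R(U)|U_j=v]$ are constant. For additive $f$, these are the components of $f_R$ up to constants, so $f\in\mathcal F$.

Suppose that $f$ is nondecreasing, or nonincreasing, in coordinate $j$, and that the $j$th section mean is constant. Then $f_R|_{v_j=1}-f_R|_{v_j=0}$ is continuous, has one sign and integrates to zero. Hence $f_R$ does not depend on $v_j$. This proves the monotone case.

Let $O_k$ be the set of $f$ with $\delta_f(R)>0$ for all $R$ of diameter at least $1/k$. These rectangles form a compact set, so $O_k$ is open, and $\mathcal F_0=\bigcap_kO_k$. For density, it suffices to approximate a $\lambda$-Lipschitz function. Add to it $\sum_j\zeta(x_j)$, where $\zeta$ is a zigzag of arbitrarily small height with slopes $\pm(\lambda+1)$. The $j$th section mean is then nonconstant whenever $w_j>0$, so the sum belongs to $\mathcal F_0$. ∎

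### A.2 Proof of Proposition 2

Put $\phi_n(R)=N(R)\bar Y_R^2/n$ and $\phi(R)=(\int_Rf)^2/|R|$, taking these to be zero when $N(R)=0$ and $|R|=0$ respectively. For a cut at relative position $\theta$ along side $j$,
$$\Gamma^2/n=\phi_n(R_-)+\phi_n(R_+)-\phi_n(R),\qquad |R|\,\delta_f(R,j,\theta)=\phi(R_-)+\phi(R_+)-\phi(R).\tag{2}$$
The classes $\{Y^a\mathbb 1_{X\in R}\}$, $a=0,1,2$, are Glivenko–Cantelli. Hence, almost surely, $\phi_n\to\phi$ uniformly over $|R|\ge v$, for each $v>0$. For $|R|<v$ we have $\phi(R)\le Cv$ and $\phi_n(R)\le n^{-1}\sum_iY_i^2\mathbb 1_{X_i\in R}\le Cv+o(1)$. So the convergence is uniform over all rectangles.

Fix $\eta>0$, and call a rectangle *rough* if the oscillation of $f$ on its closure is at least $\eta$. By compactness there is $\gamma>0$ with $\delta_f\ge\gamma$ on rough rectangles. Call a cut *good* if $\delta_f(R,j,\theta)\ge\gamma/2$. As $f$ is bounded and uniformly continuous, there is $b\in(0,1)$ such that every good cut has $b\le\theta\le1-b$ and $w_j\ge b$. A node produced by good cuts only therefore has all its sides at least $b^2$.

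If such a node is rough, it has a cut with $\delta_f(R,j,\theta)\ge3\gamma/4$, whose children have volume at least $b^{2p+1}$. For large $n$, uniformly over such nodes, this cut is admissible because $h_n=o(n)$. By (2), CART then splits the node with a good cut.

The ancestors of a rough leaf would all be rough. By induction the leaf would be produced by good cuts, and so it would be split, which is impossible. Thus $\sup_x\omega_n(x)<\eta$ for large $n$. For $f\in\mathcal F_0$, repeat the argument with the diameter in place of the oscillation. ∎

### A.3 Proof of Theorem 1

Let $e(R)=\sum_i\varepsilon_i\mathbb 1_{X_i\in R}$ and
$$Z=\max\{|e(R)|/N(R):\ x_0\in R,\ N(R)\ge h\}.$$
Since $|T_n(x_0)-f(x_0)|\le\omega_n(x_0)+Z$, it suffices to prove $\mathbb EZ^2\le C\ell_n/h$.

#### A.3.1 Reduction to dyadic shapes

For $\mathbf k\in\{0,1,\dots\}^p$ write $|\mathbf k|=\sum_jk_j$ and
$$m_{\mathbf k}=n2^{-|\mathbf k|},\qquad Q_{\mathbf k}=\{x\in[0,1]^p:|x_j-x_{0j}|\le2^{-k_j}\ \forall j\},\qquad M_{\mathbf k}=\max_{x_0\in R\subset Q_{\mathbf k}}|e(R)| .$$
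Note that $n|Q_{\mathbf k}|\le2^pm_{\mathbf k}$. In this proof, sums and maxima run over the $\mathbf k$ with $m_{\mathbf k}\ge h$. At most $(1+\log_2n)^{p-1}$ of these share a value of $|\mathbf k|$. So, with a constant depending only on $p$,
$$\sum_{\mathbf k}m_{\mathbf k}^{-a}\le C(\log n)^{p-1}h^{-a}\qquad(a\ge1).\tag{3}$$

We use the inequality of Cairoli (1970); see also Wichura (1969). For a finite $p$-dimensional array of independent centred variables $\zeta_{\mathbf i}$ and $s>1$, it states that
$$\Big\|\max_{\mathbf t}\Big|\sum_{\mathbf i\le\mathbf t}\zeta_{\mathbf i}\Big|\Big\|_s\le\Big(\frac s{s-1}\Big)^p\Big\|\sum_{\mathbf i}\zeta_{\mathbf i}\Big\|_s .$$
Condition on the covariates and divide $Q_{\mathbf k}$ into the $2^p$ orthants at $x_0$. In each orthant, index the observations by the ranks of $|X_{ij}-x_{0j}|$, and fill the rest of the array with zeros. The part of $e(R)$ in that orthant is then a partial sum of the array. By Jensen's inequality, the full sum of the array has norm at most that of $e(Q_{\mathbf k})$. Hence, conditionally on the covariates and also unconditionally,
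$$\|M_{\mathbf k}\|_s\le4^p\|e(Q_{\mathbf k})\|_s\qquad(s\ge2).\tag{4}$$

Consider the boxes in $[0,1]^p$ that have $x_0$ as a vertex and sides $2^{-k_j-2}$. Let $\Omega_{\mathbf k}$ be the event that each of them holds at least $4^{-p}m_{\mathbf k}/2$ observations. Chernoff's bound gives $\mathbb P(\Omega_{\mathbf k}^c)\le2^pe^{-cm_{\mathbf k}}$.

Take $R\ni x_0$ with $N(R)\ge h$, and choose $\mathbf k$ so that its sides satisfy $2^{-k_j-1}<w_j\le2^{-k_j}$. Then $R\subset Q_{\mathbf k}$, and $R$ contains one of the boxes above. If $m_{\mathbf k}\ge h$, this gives $N(R)\ge cm_{\mathbf k}$ on $\Omega_{\mathbf k}$. If $m_{\mathbf k}<h$, lower the entries of $\mathbf k$ one unit at a time until $h\le m_{\mathbf k}<2h$. Then still $R\subset Q_{\mathbf k}$, and $N(R)\ge m_{\mathbf k}/2$. Therefore
$$Z\le C\max_{\mathbf k}\frac{M_{\mathbf k}}{m_{\mathbf k}}+\max_{\mathbf k}M_{\mathbf k}\mathbb 1_{\Omega_{\mathbf k}^c}.\tag{5}$$

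By the conditional form of (4) and the Cauchy–Schwarz inequality,
$$\mathbb E[M_{\mathbf k}^2\mathbb 1_{\Omega^c_{\mathbf k}}]\le C\,\mathbb E[N(Q_{\mathbf k})\mathbb 1_{\Omega^c_{\mathbf k}}]\le Ce^{-cm_{\mathbf k}}.$$
The last term of (5) thus has second moment at most $C(\log n)^{p-1}e^{-ch}$. For every $q$, this is at most $C\ell_n/h$ once $h/\ell_n$ exceeds a large enough constant. It remains to bound the first term.

#### A.3.2 Exponential moments

Let $q=\infty$. For integers $l\ge2$ we have $\sum_i\mathbb E|\varepsilon_i\mathbb 1_{X_i\in Q_{\mathbf k}}|^l\le Cm_{\mathbf k}\,l!\,K^l$. Bernstein's inequality then gives $\|e(Q_{\mathbf k})\|_s\le C(\sqrt{sm_{\mathbf k}}+s)$, with $C$ independent of $s\ge2$. Take $s=2\ell_n\le2m_{\mathbf k}$. By (3) and (4),
$$\Big\|\max_{\mathbf k}\frac{M_{\mathbf k}}{m_{\mathbf k}}\Big\|_s\le C\sqrt s\,\Big(\sum_{\mathbf k}m_{\mathbf k}^{-s/2}\Big)^{1/s}\le C\sqrt{\frac sh}\,(\log n)^{(p-1)/s}\le C\sqrt{\frac{\ell_n}h}.$$

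#### A.3.3 Polynomial moments

Let $q<\infty$ and $s=2q-2\ge q$. For each $\mathbf k$ write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon'$ is $\varepsilon\mathbb 1_{|\varepsilon|\le m_{\mathbf k}}$ minus its conditional mean given $X$. Define $e',M'_{\mathbf k}$ and $e'',M''_{\mathbf k}$ accordingly. Inequality (4) applies to both parts, and
$$\mathbb E[\varepsilon'^2|X]\le C,\qquad\mathbb E[|\varepsilon'|^s|X]\le Cm_{\mathbf k}^{s-q},\qquad\mathbb E[\varepsilon''^2|X]\le Km_{\mathbf k}^{2-q}.$$
Rosenthal's (1970) inequality for independent centred variables is
$$\mathbb E\Big|\sum_i\zeta_i\Big|^s\le C_s\Big\{\Big(\sum_i\mathbb E\zeta_i^2\Big)^{s/2}+\sum_i\mathbb E|\zeta_i|^s\Big\}.$$
It gives $\mathbb E|e'(Q_{\mathbf k})|^s\le Cm_{\mathbf k}^{q-1}$. Consequently
$$\mathbb E(M'_{\mathbf k}/m_{\mathbf k})^s+\mathbb E(M''_{\mathbf k}/m_{\mathbf k})^2\le Cm_{\mathbf k}^{1-q}.$$
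By (3), the sum of these bounds is at most $C(\ell_n/h)^{q-1}$. Since $2(q-1)/s=1$ and $\ell_n\le h$, both $\max_{\mathbf k}M'_{\mathbf k}/m_{\mathbf k}$ and $\max_{\mathbf k}M''_{\mathbf k}/m_{\mathbf k}$ have second moment at most $C\ell_n/h$.

This proves the inequality of the theorem. Its last statement follows because $f$ is bounded and uniformly continuous. ∎

### A.4 Proof of Theorem 2

Theorem 1, Proposition 2 and bounded convergence show that (a) implies (b). Clearly (b) implies (c). By Theorem 3, proved below, (c) implies $h_n/\ell_n\to\infty$.

Finally, suppose that $h_n\ge an$ along a subsequence, with $a>0$. Take $f(x)=x_1$, standard Gaussian errors and $x_0=0$. With probability tending to one, at most $an/2$ observations have first coordinate below $a/4$. The sample mean of $f$ in $C_n(0)$ is then at least $a/8$. The mean error tends to zero in probability by Section A.3, so (c) fails. ∎

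### A.5 Proof of Theorem 3

Let $h_n\le K_0\ell_n$ on $\mathcal N$, with $K_0$ an integer.

For $p=1$, take $f(x)=x$ and standard Gaussian errors. The observations in $C_n(x_0)$ are among the $2K_0$ nearest to $x_0$ on either side. With probability at least $\mathbb P(\varepsilon>2)^{4K_0}$, all of these have errors above 2, and then $T_n(x_0)>f(x_0)+1$.

From now on $p\ge2$. For $0<\pi\le\frac12$ put
$$a(\pi)=\{\pi(1-\pi)\}^{-1/q}\ \text{ if }q<\infty,\qquad a(\pi)=\log(1/\pi)\ \text{ if }q=\infty .$$
Then $\pi a(\pi)\le1$, and $\pi a(\pi)\to0$ as $\pi\to0$. Given a measurable function $\pi:[0,1]^p\to(0,\frac12]$, the *model $(f,\pi)$* has errors
$$\varepsilon=a(\pi(X))\{\xi-\pi(X)\},\qquad \xi\,|\,X\sim\text{Bernoulli}(\pi(X)).\tag{6}$$
For $q<\infty$ we have $\mathbb E[|\varepsilon|^q|X]=(1-\pi)^{q-1}+\pi^{q-1}\le1$, with equality if $q=2$. For $q=\infty$ we have $\mathbb E[e^{|\varepsilon|}|X]\le1+e^{1/e}<3$. So Assumption 1 holds with $K=1$ whenever $f$ is continuous.

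Let $E_n$ be the event that $T_n(x_0)>f(x_0)+\tau$ for every way of breaking ties.

**Lemma 1.** *There is $\tau=\tau(p,q,K_0)>0$ with the following property. Let $f$ be continuous, $\inf\pi>0$ and $\eta>0$. For all large $n\in\mathcal N$ there are a cube $V$ centred at $x_0$ with side at most $\eta$, a continuous $f'$, and a function $\pi'$ with $\inf\pi'>0$, such that*
$$\|f'-f\|_\infty\le\eta,\qquad\pi'=\pi\text{ off }V,\qquad\pi'\le\eta\text{ on }V,\qquad\mathbb P_{f',\pi'}(E_n)>\tfrac16 .$$

Sections A.5.1–A.5.6 prove the lemma. We translate coordinates and responses so that $x_0=0$ and $f(0)=0$. Constants other than $\tau$ may depend on $f$, $\pi$ and $\eta$, and $n\in\mathcal N$ is large.

#### A.5.1 The construction

**A frame around $x_0$.** Let $V=[-3r,3r]^p$ and $f^\circ(x)=f(\psi(x_1),\dots,\psi(x_p))$, where $\psi(y)=\operatorname{sign}(y)(|y|-3r)_+$. Fix $0<r\le\eta/6$ so small that $V$ lies in the domain and $\|f^\circ-f\|_\infty\le\eta/2$. The function $f^\circ$ vanishes on $V$, and does not vary with $x_j$ while $|x_j|\le3r$. Put
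$$J=[-n^{-0.9},r],\qquad\beta=\eta/(4p),\qquad g(x)=f^\circ(x)+\beta\,\#\{j:x_j\notin J\}.$$

**Nearly tied cuts.** Let $L=n^{-1/p}$, $I=\lfloor(\log_4n)/(100p^2)\rfloor$ and $\nu=4^I$. Then $\nu$ grows like a positive power of $n$, and
$$L\le\nu^{-100p},\qquad\nu^{2p}\le n^{0.01}.$$
With $\mathcal T=\{4,4^2,\dots,4^I\}$, define
$$G(z)=\sum_{t\in\mathcal T}\sqrt t\,\big(1-10|z/t-1|\big)_+ .$$
This function is supported on the disjoint *teeth* $[0.9t,1.1t]$, $t\in\mathcal T$. It satisfies $G(z)\le\sqrt z$ for $z\ge0$, with equality on $\mathcal T$. Also $|G'|\le5$ and $\int|G'|\le4\sqrt\nu$.

For $1\le j<p$, let $b_j=\nu^{2p-j}$ and
$$u_j(x)=\frac{b_j}{nL}\,G'\Big(\frac{x_j}L\Big)\prod_{l<j}\frac{\mathbb 1_{[L/2,L]}(x_l)}{L/2}\prod_{l>j}\frac{\mathbb 1_{[r/3,2r/3]}(x_l)}{r/3},\qquad u=\sum_{j<p}u_j .$$
Then
$$n\int_{x_j\le zL}u_j=b_jG(z),\qquad n\int|u_j|\le4b_j\sqrt\nu,\qquad\|u_j\|_\infty\le Cb_jL^{p-j}=o(1).\tag{7}$$

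**The large error.** For $\mathbf t\in\mathcal T^{p-1}$ let
$$d_{\mathbf t}=\frac{2^{-p-1}hL}{t_1\cdots t_{p-1}},\qquad H_{\mathbf t}=\prod_{l<p}[t_lL/3,\,t_lL/2]\times[d_{\mathbf t}/2,\,d_{\mathbf t}].$$
These boxes are disjoint. Their union $H$ satisfies $M:=n|H|=6^{1-p}2^{-p-2}hI^{p-1}\to\infty$. Both $H$ and the support of $u$ lie in $J^p$, at distance at least $n^{-0.6}$ from its boundary.

Set $\pi'=1/M$ on $H$, $\pi'=n^{-2}$ on $V\setminus H$, and $\pi'=\pi$ elsewhere. Let $A=a(1/M)$. Then $A\to\infty$, and both $A$ and $h$ are bounded by powers of $\log n$. We have $A\ge M^{1/q}$ for finite $q$, and $A=\log M$ otherwise. The bound $h\le K_0\ell_n$ therefore gives
$$A/h\ge2\tau\tag{8}$$
for some $\tau>0$ that depends only on $p$, $q$ and $K_0$.

**The regression function.** The function $\tilde f=g+u+\pi'a(\pi')\mathbb 1_V$ is bounded, and continuous off finitely many hyperplanes. Let $\chi$ be a continuous function with values in $[0,1]$ that vanishes on these hyperplanes and equals 1 outside a set of volume at most $n^{-2}$. Put $f'=f^\circ+\chi\cdot(\tilde f-f^\circ)$. Then $f'$ is continuous, $\|f'-f\|_\infty\le3\eta/4+o(1)$, and $f'(0)=o(1)$.

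By (8), it remains to show that $T_n(0)=A/h$, however ties are broken, with probability greater than $1/6$.

#### A.5.2 A favourable event

Let $Y_i^\circ=g(X_i)+\varepsilon_i\mathbb 1_{X_i\notin V}$. These variables are bounded by a constant because $\inf\pi>0$. Consider the following three conditions.

(i) We have $\chi(X_i)=1$ for all $i$. Exactly one observation in $V$ has $\xi_i=1$, and its covariate $X^*$ lies in some $H_{\mathbf t}$. For this $\mathbf t$, at most $h-1$ other observations lie in the box
$$\prod_{l<p}[-2n^{-0.9},1.1t_lL]\times[-2n^{-0.9},d_{\mathbf t}].$$

(ii) For every rectangle $R$, both $\big|N(R)-n|R|\big|$ and $\big|\sum_{X_i\in R}Y_i^\circ-n\int_Rg\big|$ are at most $C(\sqrt{n|R|\log n}+\log n)$.

(iii) For every $j<p$, we have $\sum_i|u_j(X_i)|\le5b_j\sqrt\nu$ and
$$\sup_z\Big|\sum_iu_j(X_i)\mathbb 1_{X_{ij}\le zL}-b_jG(z)\Big|\le1/\nu .$$

An observation lies in $H$ and has $\xi=1$ with probability $1/n$. So exactly one does with probability tending to $1/e$. Given this event and that observation, the other covariates are independent with density at most $(1-1/n)^{-1}$. The box in (i) has volume at most $h/(2n)$. By Markov's inequality, it holds $h$ or more of them with probability at most $1/2$. The other requirements of (i) fail with probability at most $2/n$. Thus (i) has probability at least $1/(2e)-o(1)$.

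For (ii), apply Bernstein's inequality and a union bound to the rectangles with corners on a grid of mesh $1/n$. Any rectangle lies between two of these whose volumes differ by at most $2p/n$. So (ii) has probability tending to one.

For (iii), the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds the expected supremum by $C(n\int u_j^2)^{1/2}$. By (7), this is at most $C\nu^{2p}\sqrt L=o(1/\nu)$. The bound on $\sum_i|u_j(X_i)|$ follows from Chebyshev's inequality. So (iii) also has probability tending to one.

As $1/(2e)>1/6$, the three conditions hold together with probability greater than $1/6$. We assume them from now on, and the rest of the argument is deterministic. Note that
$$Y_i=Y_i^\circ+u(X_i)+A\mathbb 1_{X_i=X^*}.\tag{9}$$

#### A.5.3 CART finds the frame

Let $W=n^{-0.99}$. By (ii), (7) and (9), $\bar Y_R$ equals the mean of $g$ on $R$ up to $o(1)$, uniformly over $|R|\ge cW$. For smaller rectangles, $\phi_n(R)\le N(R)\max_iY_i^2/n=o(1)$. So by (2), $\Gamma^2/n$ is uniformly within $o(1)$ of its population version computed from $g$.

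Call an endpoint of a side of a node *settled* if it is within $W$ of the corresponding endpoint of $J$. Call it *remote* if it is a lower endpoint at most $-2r$, or an upper endpoint at least $2r$. All endpoints of the root are remote.

Consider a node whose endpoints are all settled or remote, with at least one remote. We claim that it is split, and that the endpoints of its child containing $0$ are again all settled or remote.

All sides of the node have length at least $r/2$. In each direction $j$, the mean of $g$ over the section $\{x_j=y\}$ of the node is constant in $y$ on each of the three *pieces* $[-3r,-n^{-0.9})$, $J$ and $(r,3r]$. It is larger by $\beta$ on the outer pieces than on $J$.

In a direction with a remote endpoint, the section mean therefore differs from the node mean by a fixed amount of size at least $\beta/2$ on some interval of length $r/2$. The primitive of this difference, started at the lower endpoint of the side, has absolute value at least $\beta r/8$ at one end of that interval. The cut there has population criterion at least $c$. Since $g$ is bounded, its children have volume at least $c$, so it is admissible.

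Hence CART splits the node, say at $x_j=y$, with $\Gamma^2/n\ge c$. Both children then have volume at least $c$, and their means $\bar Y_-,\bar Y_+$ differ by at least $c$.

Suppose that $|y|<2r$ and that $y$ is farther than $W$ from both endpoints of $J$. The section mean then equals a constant $\mu$ on $[y-W,y+W]$. Transferring either adjacent slab of width $W$ to the other child gives an admissible cut, which cannot have a smaller RSS. So the mean response of the left slab is at least as close to $\bar Y_-$ as to $\bar Y_+$, and the reverse holds for the right slab. Both slab means are $\mu+o(1)$, so
$$\mu=\tfrac12(\bar Y_-+\bar Y_+)+o(1).$$

The piece containing $y$ meets the side of the node in an interval of length at least $r/2$. Move $y$ by $r/8$ towards the farther end of this interval. The new cut is admissible. With the fitted values $\bar Y_\pm$ held fixed, the last display shows that the RSS changes by $o(n)$. Refitting the enlarged child then lowers the RSS by at least $cn$, because its mean has moved by at least $c$. This contradicts the optimality of the cut.

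So either $|y|\ge2r$, or $y$ is within $W$ of an endpoint of $J$. This proves the claim. As the tree is finite, the branch containing $0$ reaches a node whose endpoints are all settled.

#### A.5.4 CART removes the observations outside the frame

Call an observation of this node a *stray* if it lies outside $J^p$. By (ii) there are at most $Cn^{0.01}$ strays, and their responses lie in $[\beta,p\beta]$. By (iii) and (9), the sum $\Sigma$ of the absolute responses in the node is at most $Cn^{0.01}$.

Consider this node or a descendant. Suppose that it contains a stray and that its endpoints are within $n^{-0.95}$ of those of $J$. It holds $m\ge cn$ observations. A child with at most $n^{0.03}$ observations has width at most $Cn^{-0.97}$. Such a child contains neither $0$ nor $X^*$, and it misses the support of $u$. Its only nonzero responses are those of strays.

At some face of the node, the $h$ most extreme observations include a stray. Cutting them off gives
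$$|\Gamma|\ge(\beta-h\Sigma/m)/\sqrt h\ge\beta/(2\sqrt h).$$
By (1), a cut whose smaller child holds $k$ observations has $|\Gamma|\le\Sigma\sqrt{2/k}$. The chosen cut therefore has $k\le Ch\Sigma^2\le n^{0.03}$. Its smaller child contains a stray, since otherwise $|\Gamma|\le\sqrt{2k}\,\Sigma/m=o(h^{-1/2})$.

Each such cut removes a stray and moves one endpoint by at most $Cn^{-0.97}$. The total movement is at most $Cn^{-0.96}$, so the condition on the endpoints persists until no stray is left. The branch thus reaches a node $R_1\ni0$ whose endpoints are within $n^{-0.95}$ of those of $J$, and in which
$$Y_i=u(X_i)+A\mathbb 1_{X_i=X^*}.$$

#### A.5.5 The large error breaks the ties

We show by induction on $j\le p$ that the branch contains a node $R_j$ of the following form. It is obtained from $R_1$ by replacing the upper endpoint in each direction $l<j$ by a number in $[0.9t_lL,1.1t_lL]$.

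Such a node contains $0$, $X^*$ and the supports of the $u_i$ with $i\ge j$. It misses the supports of the $u_i$ with $i<j-1$. By (ii), its size $m=N(R_j)$ satisfies
$$cL^{j-1-p}\le m\le C\nu^pL^{j-1-p}.\tag{10}$$

Let $j<p$, and rescale the statistic in $R_j$ as $\Lambda=\sqrt{mL/r}\,\Gamma$. By linearity, $\Lambda=\Lambda_*+\sum_{i\ge j-1}\Lambda_i$. Here $\Lambda_*$ is the contribution of the large error, $\Lambda_i$ is that of $u_i$, and $\Lambda_0=0$. Since $\Gamma^2$ is at most the sum of the squared responses, (7) and (10) give, for every cut,
$$|\Lambda_{j-1}|\le C\sqrt L\,m\,\|u_{j-1}\|_\infty\le C\nu^{3p}\sqrt L\le1/\nu.\tag{11}$$

For the other contributions we use the following bound. Suppose that the support of a component is separated from both faces, in the direction of the cut, by a fraction $\rho\ge c\nu^{1-p}L$ of the side. By (ii) and (10), a child that meets this support holds a fraction at least $\rho/2$ of the observations. By (1), the contribution of the component is then at most
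$$C(|S_-|+|S_+|)\sqrt{L/\rho}$$
in absolute value, where $S_\pm$ are its sums over the two children. Together with (iii), this gives four estimates.

- For the large error, $\rho=c\nu^{1-p}L$ works in every direction. So $|\Lambda_*|\le CA\nu^{(p-1)/2}=o(b_j)$.
- For $u_i$ with $i>j$, $\rho=cL$ works in every direction. So $|\Lambda_i|\le Cb_i\sqrt\nu=o(b_j)$.
- For $u_j$ and a direction other than $j$, $\rho=c/\nu$ works. So $|\Lambda_j|\le Cb_j\nu\sqrt L=o(1)$.
- For $u_j$ and a cut $x_j=zL$ with $G(z)=0$, $\rho=cL$ works and $|S_-|+|S_+|\le3/\nu$. So $\Lambda_j=o(1)$.

Hence $\Lambda=o(b_j)$ uniformly over all cuts, except those at $x_j=zL$ with $G(z)>0$.

For the remaining cuts, $3.6\le z\le1.1\nu$. Both children hold at least $c/L>h$ observations, so these cuts are admissible. By (ii) and $n^{-0.9}/L\le L^{0.8}$,
$$\theta=(zL/r)\{1+O(L^{1/3})\}.$$
The supports of the $u_i$ with $i>j$ lie in the left child. By (iii), each $u_i$ with $i\ge j$ has total sum $O(1/\nu)$. Using (1), (11) and $(b_j+A)L^{1/3}=O(1/\nu)$, we obtain, uniformly in $z$,
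$$\Lambda=\frac{b_jG(z)+A\,\mathbb 1_{X_j^*\le zL}}{\sqrt z}+O(1/\nu).$$

Recall that $t_j/3\le X^*_j/L\le t_j/2$ and $G(z)\le\sqrt z$. There are three cases to compare.

- At $z=t_j$, we have $\Lambda=b_j+A/\sqrt{t_j}+O(1/\nu)$.
- On an earlier tooth, $z\le0.275\,t_j$ and the indicator vanishes. So $|\Lambda|\le b_j+O(1/\nu)$.
- On a later tooth, $z\ge3.6\,t_j$. So $|\Lambda|\le b_j+A/\sqrt{3.6\,t_j}+O(1/\nu)$.

As $A/\sqrt{t_j}\ge\nu^{-1/2}$, every maximizer of $|\Lambda|$ is a cut in direction $j$ with $z\in[0.9t_j,1.1t_j]$. Its left child is $R_{j+1}$.

#### A.5.6 The last cut

In $R_p$, the contribution of $u$ to $\Gamma$ is at most $\sqrt m\,\|u_{p-1}\|_\infty\le1/\nu$ in absolute value, by (7) and (10). That of the large error has absolute value $A\sqrt{1/k-1/m}$, where $k$ is the size of the child containing $X^*$. Its value at $k=h$ exceeds its value at any $k>h$ by at least $ch^{-3/2}$, which is larger than $2/\nu$. So CART chooses $k=h$ if it can.

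By (i), $X^*$ is among the $h$ observations of $R_p$ with the smallest last coordinate. Thus $k=h$ is attained by a left child in direction $p$. Any other kind of child that contains $X^*$ holds at least $cm>h$ observations. Hence CART splits off exactly these $h$ observations.

The resulting cell is a leaf, and it contains $0$ because $X^*_p>0$. By (ii), its observations have last coordinate below $r/3$, where $u$ vanishes. Therefore $T_n(0)=A/h$, and Lemma 1 is proved.

#### A.5.7 One model for infinitely many sample sizes

We first check that the inequality $\mathbb P_{f',\pi'}(E_n)>1/6$ is stable. Given the covariates, there are finitely many ways to partition $\{x_0,X_1,\dots,X_n\}$ recursively by admissible cuts until none remains. On $E_n$, each of them either violates the greedy rule by a strict inequality or gives $T_n(x_0)>f'(x_0)+\tau$. These strict inequalities survive a small uniform change of $f'$. By continuity of measure, the probability stays above some number greater than $1/6$ for all sufficiently small changes. Changing $\pi'$ on a set of volume $v$ alters it by at most $nv$.

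Let $O_k$ be the dense open sets of Section A.1. Start from $\pi_0\equiv\frac12$, $\eta_0=1$, $n_0=0$ and any closed ball $\mathcal B_0\subset C([0,1]^p)$ of positive radius.

At step $k$, apply Lemma 1 to the centre of $\mathcal B_{k-1}$ and to $\pi_{k-1}$. Take $\eta$ smaller than $1/k$, than $\eta_{k-1}$ and than the radius of $\mathcal B_{k-1}$. This gives $n_k>n_{k-1}$ in $\mathcal N$, a cube $V_k$ and a model $(f_k,\pi_k)$. By stability there is $\eta_k>0$, smaller than the side of $V_k$, such that
$$\mathbb P_{f,\pi}(E_{n_k})>1/6\tag{12}$$
whenever $\|f-f_k\|_\infty\le\eta_k$ and $\pi=\pi_k$ outside the cube of side $\eta_k$ centred at $x_0$. Choose a closed ball $\mathcal B_k\subset\mathcal B_{k-1}\cap O_k$, with radius in $(0,1/k]$, all of whose elements are within $\eta_k$ of $f_k$.

The balls have a common element $f$, which belongs to $\mathcal F_0$. The cubes $V_k$ decrease to $\{x_0\}$, so for $x\ne x_0$ the sequence $\pi_k(x)$ is eventually constant. Call its limit $\pi(x)$, and set $\pi(x_0)=\frac12$. Then $\pi=\pi_k$ off $V_{k+1}$, so the model $(f,\pi)$ satisfies (12) for every $k$. This proves Theorem 3. We note for later use that $\pi\le1/k$ on $V_k\setminus\{x_0\}$. ∎

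### A.6 Proof of Corollary 1

Each subtree has the law of $T_{k_n}$. Sufficiency follows from Jensen's inequality, Theorem 1 and Proposition 2.

For necessity, choose an infinite set $\mathcal N\subset\{k_n\}$ on which $h_k/\ell_k$ is bounded, and take the model of Section A.5.7. Let $D=T_k(x_0)-f(x_0)$. By (6), almost surely,
$$D\ge-\omega_k(x_0)-\sup_{x\in C_k(x_0)\setminus\{x_0\}}\pi(x)a(\pi(x)).$$
The right side is bounded. It tends to zero almost surely, since the cells shrink and $\pi(x)\to0$ as $x\to x_0$. With (12), this gives $\mathbb E\min(D,\tau)\ge\tau/6-o(1)$ along a subsequence of $\mathcal N$.

Let $\bar D$ be the average of $\min(D,\tau)$ over the subtrees. It has the same mean, and $\bar D\le\min\{\tau,\bar T^*_n(x_0)-f(x_0)\}$. Since $\mathbb E\bar D\le\tau/12+\tau\,\mathbb P(\bar D>\tau/12)$, we get
$$\mathbb P\big(\bar T_n^*(x_0)>f(x_0)+\tau/12\big)\ge1/12-o(1)$$
along a subsequence. ∎

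### A.7 Proof of Proposition 3

We use the notation of Section A.3 for the first sample. Let $l$ be the least integer with $n2^{-l}\le2^{-p-1}h$. For $|\mathbf k|=l$ we have $\mathbb EN(Q_{\mathbf k})\le h/2$, and so $\mathbb P(N(Q_{\mathbf k})\ge h)\le e^{-h/6}$. There are at most $C(\log n)^{p-1}$ such $\mathbf k$.

Every rectangle that contains $x_0$ and has volume at most $2^{-l-p}$ lies in one of these $Q_{\mathbf k}$. Hence $n|C_n(x_0)|\ge ch$ with probability tending to one. The number $N'$ of second-sample points in the cell therefore tends to infinity in probability.

Given the partition and the second-sample covariates, the mean error in the cell is centred and has variance at most $K/N'$. The remaining error is at most $\omega_n(x_0)$. ∎

### A.8 Proof of Proposition 4

Translate so that $x_0=0$. Put $L=(h/n)^{1/p}$, and $t_i=e^{i\sqrt{\log n}}$ for $1\le i\le I=\lfloor(\log n)^{1/3}\rfloor$. Then $t_IL\to0$. Let $A_i$ be the set of the $h$ observations with the smallest last coordinate in the column
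$$[0,t_iL]\times[0,L]^{p-2}\times[0,\infty).$$
The narrowest column has $ht_1$ expected observations below height $L$. So with probability tending to one, all the $A_i$ exist and lie below that height.

Given which observations fall in column $i'$, and given their last coordinates, their first coordinates are uniform on $[0,t_{i'}L]$. Thus $\mathbb E|A_i\cap A_{i'}|\le he^{-\sqrt{\log n}}$ for $i<i'$. By Markov's inequality, all these overlaps are at most $h/2$ with probability tending to one.

For such covariates, the error sums over the $A_i$, divided by $\sigma\sqrt h$, are standard Gaussian with correlations at most $\frac12$. By Slepian's lemma, their maximum stochastically dominates $(\zeta_0+\max_{1\le i\le I}\zeta_i)/\sqrt2$, where the $\zeta_i$ are independent standard Gaussians. This variable equals $(1+o_{\mathbb P}(1))\sqrt{\log I}$, and so exceeds $\frac12\sqrt{\log\log n}$ with probability tending to one.

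Cut out the box that holds the maximizing $A_i$, using two cuts per direction and treating direction $p$ last. Place the lower cuts just below $0$, so that the cell contains $x_0$. Each discarded part has volume at least $cL^{p-1}=ch/(nL)$, and $1/L\ge n^{(1-\alpha)/p}$. So all these cuts are admissible with probability tending to one. Complete the tree with median cuts, and use only median cuts on the exceptional event. ∎
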